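\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newtheorem{assumption}{ASSUMPTION}
\newcommand{\T}{\top}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}_n}
\newcommand{\D}{\mathcal{D}_n}
\newcommand{\tol}{\stackrel{\mathcal{L}}{\rightarrow}}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the oracle property of penalized exponentially tilted likelihood in growing dimensional moment models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: Penalized exponentially tilted likelihood selects variables and estimates parameters in moment models whose dimension grows with the sample size. This paper gives a short proof of its oracle property, the main theorem of Tang, Yan and Zhao (2016), at the original growth rates. We solve for the parameter and the Lagrange multiplier together. One elementary Hessian bound makes the Newton map a contraction, which gives existence, the convergence rate and the linear expansion at once. An explicit trial multiplier then shows that the solution is a sparse strict local maximizer. Beyond the range in which normality is asserted, a classical convexity argument completes the proof of sparsity. Two of the original hypotheses must be read as the original proof uses them, and examples show why. The chi-squared limit of the likelihood ratio is a by-product.

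\medskip
\noindent{\bf Keywords}: Contraction mapping; Exponential tilting; Growing dimension; Oracle property; Variable selection.

\section{Introduction}

\noindent Exponentially tilted (ET) likelihood (Kitamura and Stutzer, 1997; Imbens, Spady and Johnson, 1998) estimates a parameter defined by $E\{g(X;\theta)\}=0$ when no parametric likelihood is available. The estimator solves a saddle-point problem: a criterion is minimized over a Lagrange multiplier, and the resulting profile is maximized over $\theta$. The inner minimizer has no closed form, and much of the asymptotic theory is spent on controlling it.

For sparse models of growing dimension, a penalty is added in order to obtain the oracle property of Fan and Li (2001). For example, Leng and Tang (2012) treated penalized empirical likelihood; Chang, Chen and Chen (2015) treated generalized empirical likelihood, which includes ET, with dependent data; Chang, Tang and Wu (2018) penalized the multiplier as well; and Ando and Sueishi (2019) studied the convergence rate under the SCAD penalty. Tang, Yan and Zhao (2016), henceforth TYZ, gave the oracle property of the penalized ET (PET) estimator as their Theorem 4. The usual route to such results goes back to Newey and Smith (2004) and Donald, Imbens and Newey (2003). One bounds in turn the multiplier at the true value, the sample moments at the estimator, the estimation error and the multiplier at the estimator. Only then are the first-order conditions expanded. In TYZ, six lemmas and three theorems precede an expansion with five remainder terms.

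In this paper, we replace that chain by a single estimate: on a small ball, the Hessian of the criterion in the multiplier and the nonzero parameters jointly is close to a nonrandom invertible matrix. From it we deduce that (i) the Newton map has a unique fixed point, which is asymptotically linear; (ii) this point, completed by zeros, gives a strict local maximizer of the PET likelihood; and (iii) the likelihood ratio is asymptotically chi-squared. Step (ii) needs no analysis of the inner minimizer, because any trial multiplier bounds the profile from above. The argument uses no preliminary consistency result, global identification condition, empirical process theory, third derivatives or tail bound for the selection error. It covers the whole range of dimensions in which TYZ assert normality. They assert sparsity in a wider range, and one further short argument covers the rest.

The tools are classical. Aitchison and Silvey (1958) solved likelihood equations containing a multiplier by a fixed-point theorem and then checked local maximality. The contraction we use is that of Yuan and Jennrich (1998) and Kuchibhotla (2018, Theorem 2.1); the latter also treats equality constraints and is the closest work in method. Stacking the multiplier and the parameter is standard since Qin and Lawless (1994), and completing a restricted maximizer by zeros follows Fan and Lv (2011). The argument for the wider range adapts Newey and Smith (2004), as TYZ do. Our contribution is the joint Hessian bound in growing dimension and its combination with the trial multiplier.

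Section 2 defines the estimator, states the results and compares our assumptions with those of TYZ. Section 3 comments on their scope. All proofs are in the Appendix.

\section{Methods}

\subsection{Exponentially tilted likelihood}

\noindent Let $X_1,\ldots,X_n$ be independent copies of $X$, and let $g(X;\theta)\in\mathbb{R}^r$ satisfy $E\{g(X;\theta_0)\}=0$ at $\theta_0\in\Theta\subset\mathbb{R}^p$. All of these objects may depend on $n$, but the positive constants $a_0$, $b_0$ and $C$ do not. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and w.p.a.1 for ``with probability approaching one''. The profiled log-ET likelihood ratio is
\begin{equation}\label{ET}
\ell(\theta)=\inf_{\nu}\,\log\Big[\frac1n\sum_{i=1}^n\exp\{\nu^\T g(X_i;\theta)\}\Big]\in[-\infty,0].
\end{equation}
TYZ confine the exponents to an open interval containing zero. For every multiplier used below the exponents are uniformly $o_p(1)$, so the proofs apply with or without that restriction.

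\subsection{Penalized exponentially tilted likelihood}

\noindent Let $p_\gamma\ge0$ be a penalty with $p_\gamma(0)=0$, and put $P(v)=\sum_jp_\gamma(|v_j|)$ for any vector $v$. The PET likelihood is $\ell_p(\theta)=\ell(\theta)-P(\theta)$. Write $\theta=(\theta_1,\theta_2)$ and $\theta_0=(\theta_{10},0)$, where $\theta_{10}\in\mathbb{R}^q$ collects the nonzero components, and let $\Theta_1=\{\theta_1:(\theta_1,0)\in\Theta\}$.

TYZ allow estimating equations to be discarded when parameters are set to zero. Let $\psi$ be the subvector of $g$ that is retained, of length $k\ge q$. Thus the equations entering (\ref{ET}) always include $\psi$, and they are exactly $\psi$ when $\theta_2=0$. The choice $\psi=g$ gives their criterion (2.4), and a proper subvector gives the reduced equations of their Examples 1 and 2. Put $\psi_i(\theta_1)=\psi(X_i;(\theta_1,0))$, $\bar\psi(\theta_1)=n^{-1}\sum_i\psi_i(\theta_1)$ and
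\[
F(\lambda,\theta_1)=\frac1n\sum_{i=1}^n\exp\{\lambda^\T\psi_i(\theta_1)\},\qquad S(\lambda,\theta_1)=\log F(\lambda,\theta_1)-P(\theta_1).
\]
The constrained PET likelihood is $\bar\ell_p(\theta_1)=\inf_\lambda S(\lambda,\theta_1)$. All that we use about $\ell$ is that, for every $\lambda\in\mathbb{R}^k$,
\begin{equation}\label{basic}
\ell_p(\theta_1,0)=\bar\ell_p(\theta_1),\qquad
\ell(\theta)\le L(\lambda,\theta):=\log\Big[\frac1n\sum_{i=1}^n\exp\{\lambda^\T\psi(X_i;\theta)\}\Big].
\end{equation}
The identity is also the starting point of TYZ's proof of their Theorem 3. The inequality follows by giving multiplier zero to the equations outside $\psi$.

\subsection{Asymptotic properties of the PET estimator}

\noindent Define $\Sigma=E\{\psi_i(\theta_{10})\psi_i(\theta_{10})^\T\}$, $\Gamma=E\{\partial\psi_i(\theta_{10})/\partial\theta_1^\T\}$ and $\K=(\Gamma^\T\Sigma^{-1}\Gamma)^{-1}$. Let $\rho_n=M_n\sqrt{k/n}$, where $M_n\to\infty$ as slowly as we please, and suppose that $\Theta_1$ contains $\D=\{\theta_1:\|\theta_1-\theta_{10}\|\le\rho_n\}$.

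\begin{assumption}\label{A1}
(Moments) Each component of $\psi_i(\theta_{10})$ has fourth moment at most $C$. The eigenvalues of $\Sigma$ and $\Gamma^\T\Gamma$ lie in $[a_0,b_0]$.
\end{assumption}

\begin{assumption}\label{A2}
(Smoothness) The function $\psi(x;\cdot)$ is $C^1$ near $\Theta_1\times\{0\}$, and $\psi_i$ is $C^2$ on $\D$. On $\D\times\{0\}$, all first partial derivatives in $\theta$ and all second partial derivatives in $\theta_1$ of the components of $\psi(x;\cdot)$ are at most $K(x)$ in absolute value, where $E\{K^2(X)\}\le C$.
\end{assumption}

\begin{assumption}\label{A3}
(Penalty) (i) If $p>q$, the slope $s_\gamma=\liminf_{t\downarrow0}p_\gamma(t)/t$ satisfies $k/\sqrt n=o(s_\gamma)$. (ii) $P$ is $C^2$ on $\D$, $\|\nabla P(\theta_{10})\|=o(n^{-1/2})$ and $\sup_{\D}\|\nabla^2P\|=o(k^{-1/2})$.
\end{assumption}

These local conditions suffice when $k^4=o(n)$. The next one serves only to obtain sparsity for larger $k$.

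\begin{assumption}\label{A4}
(Global conditions) (i) $\Theta_1$ is compact, and the first-derivative bound in Assumption \ref{A2} holds on $\Theta_1\times\{0\}$. (ii) For some $\delta>2$, $E\sup_{\Theta_1}\|\psi_i\|^\delta\le Ck^{\delta/2}$ and $k^2n^{2/\delta-1}\to0$. (iii) W.p.a.1 the eigenvalues of $n^{-1}\sum_i\psi_i\psi_i^\T$ lie in $[a_0,b_0]$ throughout $\Theta_1$. (iv) For each $\varepsilon>0$ there is $c>0$ such that $\inf_{\|\theta_1-\theta_{10}\|\ge\varepsilon}\|\bar\psi(\theta_1)\|\ge c$ w.p.a.1. (v) $p_\gamma$ is lower semicontinuous and $P(\theta_{10})=O(k/n)$.
\end{assumption}

Denote Assumptions 1--7 of TYZ by T1--T7. As in their Lemma 5, we take the sieve approximation of $\theta_0$ to be $\theta_0$ itself. T1(iii) gives $k^2=o(n)$. Assumption \ref{A1} then follows from T2(i)--(ii) and T4(i), since the sample second moment matrix is within $O_p(k/\sqrt n)$ of $\Sigma$. Assumption \ref{A2} corresponds to T2(iii)--(iv). T3(ii) forces $s_\gamma\to\infty$, which gives Assumption \ref{A3}(i). T3(iii) and T6 give $\|\nabla P(\theta_{10})\|=o(\gamma^2)=o(1/n)$, and T7 gives the bound on $\nabla^2P$. Assumption \ref{A4}(i)--(iii) are T1 and T2 in the uniform form that TYZ state after T2 and use in their Lemmas 5 and 6. Parts (iv) and (v) follow from T5 and T6.

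In two places our local conditions follow TYZ's proof and not their printed wording. T2(iv) lists only the mixed derivatives in $\theta_1$ and $\theta_2$, whereas their remainder $R_{1n}$ needs the second derivatives in $\theta_1$. T7 is printed at $\theta_{10}$ only, whereas their remainder $R_{3n}$ needs it on $\D$, which must therefore avoid the kink of the penalty. Without either reading the theorem is false.

{\bf Example 1}. Let $p=q=k=r\to\infty$ with $q^5=o(n)$, $X\sim\mathcal{N}(0,I_q)$, $\theta_0=(1,\ldots,1)^\T$ and $h=\theta-\theta_0$. On $\Theta=\{\|h\|\le q/(4\sqrt n)\}$ take
\[
g(X;\theta)=X-h-\frac{\sqrt n}{q}\Big(\sum_{j\ge2}h_j^2\Big)(1,0,\ldots,0)^\T,
\]
and use the SCAD penalty with $\gamma=1/n$, which is constant on $\Theta$. The Jacobian is within $1/2$ of $-I_q$ and the third derivatives vanish, so T1--T7 hold as printed. The estimator solves the sample moment equations. Hence $\sqrt n\,\hat h_1=\sqrt n\bar X_1-(n/q)\sum_{j\ge2}\bar X_j^2\tol\mathcal{N}(-1,1)$, which is not centered.

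{\bf Example 2}. Let $g=X-\theta$ with $X\sim\mathcal{N}(1,1)$. Modify the preceding penalty so that its slope rises smoothly from $0$ to $n^{-1/2}$ on $[1+n^{-2},1+2n^{-2}]$ and then stays constant. Its derivatives at $\theta_0=1$ vanish. However, $\ell'(\theta)=\bar X-\theta+o_p(n^{-1/2})$ for $\theta-1=O(n^{-1/2})$, so the limit law of $\sqrt n(\hat\theta-1)$ has an atom at zero.

\begin{theorem}\label{th1}
{\rm (Consistency)} Let Assumptions \ref{A1}--\ref{A3} hold and $k^4=o(n)$. Then w.p.a.1 $\ell_p$ has a strict local maximizer $\hat\theta=(\hat\theta_1,0)$, and $\|\hat\theta_1-\theta_{10}\|=O_p(\sqrt{k/n})$. Every sequence of local maximizers of $\bar\ell_p$ that converges at this rate equals $\hat\theta_1$ w.p.a.1.
\end{theorem}

The last assertion identifies $\hat\theta$ with the estimator described in Theorem 3 of TYZ. We can now state their main theorem.

\begin{theorem}\label{th2}
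{\rm (Oracle Property)} Let Assumptions \ref{A1}--\ref{A3} hold, together with either $k^4=o(n)$ or Assumption \ref{A4}. Then there is a consistent estimator $\hat\theta=(\hat\theta_1,\hat\theta_2)$ that is w.p.a.1 a local maximizer of $\ell_p$ on $\Theta$, is the estimator of Theorem \ref{th1} when $k^4=o(n)$, and has the following properties.

{\rm (i) (Sparsity)} $\hat\theta_2=0$ w.p.a.1.

{\rm (ii) (Asymptotic normality)} If $k^2(k+q)^3=o(n)$, then for fixed $d$ and any $d\times q$ matrices $G_n$ with $G_nG_n^\T\to V$,
\[
\sqrt n\,G_n\K^{-1/2}(\hat\theta_1-\theta_{10})\tol\mathcal{N}(0,V).
\]
\end{theorem}

Since $q\le k$, the condition in (ii) is equivalent to $k^5=o(n)$, so normality never requires Assumption \ref{A4}. A local maximizer on $\Theta$ is also one on any sieve that contains it. Assumption \ref{A3} holds for the SCAD penalty whenever $k/\sqrt n\ll\gamma\ll\min_j|\theta_{10j}|$, because then $s_\gamma=\gamma$ and $P$ is constant on $\D$. This case is excluded by T3(ii), which requires both $\gamma\to0$ and $s_\gamma\to\infty$.

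As in Theorem 3 of TYZ, sparsity concerns a local maximizer, and T1--T7 do not permit a global statement. To see this, take $\psi=g=X-\theta$ with $X\sim\mathcal{N}((1,0)^\T,I_2)$, $\gamma=n^{-2}$ and $p_\gamma(t)=\min(n^3t,\gamma)$. Then $\ell_p(\bar X)\ge-2n^{-2}$, while the maximum of $\ell_p$ on $\{\theta_2=0\}$ is negative and of order $1/n$.

\subsection{Constrained PET likelihood ratio test}

\noindent Consider $H_0:B_n\theta_{10}=0$, where $B_n$ is $d\times q$, $B_nB_n^\T=I_d$ and $d$ is fixed.

\begin{theorem}\label{th3}
Let Assumptions \ref{A1}--\ref{A3} and $H_0$ hold, and let $k^5=o(n)$. Then w.p.a.1 $\bar\ell_p$ has a local maximizer $\tilde\theta_1$ on $\{B_n\theta_1=0\}$ with $\|\tilde\theta_1-\theta_{10}\|=O_p(\sqrt{k/n})$, unique in the sense of Theorem \ref{th1}, and $2n\{\bar\ell_p(\hat\theta_1)-\bar\ell_p(\tilde\theta_1)\}\tol\chi^2_d$.
\end{theorem}

This is Theorem 6 of TYZ for local maximizers, under the growth condition of the expansion on which their proof relies.

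\section{Discussion}

\noindent The proof explains both growth conditions. Up to the factor $M_n$, the Hessian of $\log F$ is within $O_p(k^2/\sqrt n)$ of a nonrandom matrix. The contraction requires this error to vanish, which is $k^4=o(n)$. Normality requires its product with the radius $\sqrt{k/n}$ to be $o(n^{-1/2})$, which is $k^5=o(n)$.

When $k^4=o(n)$ fails, we prove sparsity and consistency, but not the rate and strictness stated in Theorem 3 of TYZ. Their results on misspecified models and higher-order bias are not considered here.

\section*{Appendix: Proofs of Theorems}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent Write $\eta=(\lambda,\theta_1)$, $\eta_0=(0,\theta_{10})$, $u_i(\eta)=\lambda^\T\psi_i(\theta_1)$ and $t_n=\sqrt k\rho_n=M_nk/\sqrt n$. The assumptions remain true when $M_n$ is decreased. If $p>q$ we may therefore take $t_n=o(s_\gamma)$, and then w.p.a.1
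\begin{equation}\label{slope}
e^2t_n\,\frac1n\sum_{i=1}^nK(X_i)<s_\gamma.
\end{equation}
If $p=q$, neither (\ref{slope}) nor the following lemma is needed.

\begin{lemma}\label{lem1}
Let $\mathcal{C}\subset\mathbb{R}^k\times\Theta_1$ be a compact set on which $\|\lambda\|\le\rho_n$, $\max_i|u_i|\le1$ and the first-derivative bound of Assumption \ref{A2} holds. On the event {\rm(\ref{slope})} there is $\tau>0$ such that $\ell_p(\theta_1,\theta_2)<S(\lambda,\theta_1)$ whenever $(\lambda,\theta_1)\in\mathcal{C}$, $(\theta_1,\theta_2)\in\Theta$ and $0<\|\theta_2\|\le\tau$.
\end{lemma}

\noindent{\bf Proof}. Choose $s$ strictly between the two sides of (\ref{slope}). At $\theta_2=0$, the derivative $\partial L/\partial\theta_{2l}$ is a weighted mean of the numbers $\lambda^\T\partial\psi(X_i;\theta)/\partial\theta_{2l}$. These are bounded by $t_nK(X_i)$, and the weights are $e^{u_i}/\sum_je^{u_j}\le e^2/n$. Hence $|\partial L/\partial\theta_{2l}|<s$ for all $l$. By compactness this persists for small $\theta_2$, uniformly on $\mathcal{C}$. Also $P(\theta_2)>s\|\theta_2\|_1$ for small $\theta_2\ne0$. By (\ref{basic}),
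\[
\ell_p(\theta)\le L(\lambda,\theta)-P(\theta)\le S(\lambda,\theta_1)+s\|\theta_2\|_1-P(\theta_2)<S(\lambda,\theta_1).\qquad\square
\]

\begin{lemma}\label{lem2}
Let Assumptions \ref{A1}--\ref{A3} hold and $\sqrt n\,t_n^2\to0$. On $\B=\{\eta:\|\eta-\eta_0\|\le\rho_n\}$ we have $\max_i\sup_{\B}|u_i|=o_p(1)$ and
\[
\epsilon_n:=\sup_{\B}\|\nabla^2S-Q\|=O_p(kt_n)+o(k^{-1/2})=o_p(1),\qquad\text{where}\quad
Q=\begin{pmatrix}\Sigma&\Gamma\\ \Gamma^\T&0\end{pmatrix}.
\]
\end{lemma}

\noindent{\bf Proof}. Put $D_i=1+K(X_i)+\|\psi_i(\theta_{10})\|^2/k$. Then $ED_i^2=O(1)$, so $n^{-1}\sum_iD_i^2=O_p(1)$ and $\max_iD_i=O_p(\sqrt n)$. With $\Gamma_i=\partial\psi_i/\partial\theta_1^\T$,
\[
\nabla u_i=\begin{pmatrix}\psi_i\\ \Gamma_i^\T\lambda\end{pmatrix},\qquad
\nabla^2u_i=\begin{pmatrix}0&\Gamma_i\\ \Gamma_i^\T&\sum_j\lambda_j\nabla^2\psi_{ij}\end{pmatrix}.
\]
On $\B$, both $\|\lambda\|_1$ and $\|\theta_1-\theta_{10}\|_1$ are at most $t_n$, and $t_n\le1$ for large $n$. So every entry of $\nabla^2u_i$ is bounded by $D_i$ and is within $t_nD_i$ of its value at $\eta_0$. The matrix has order at most $2k$, whence
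\[
\|\nabla^2u_i\|_F\le2kD_i,\qquad\|\nabla^2u_i-\nabla^2u_i(\eta_0)\|\le2kt_nD_i.
\]
Since $u_i(\eta_0)=0$ and $\|\nabla u_i(\eta_0)\|\le\sqrt{kD_i}$, integration from $\eta_0$ gives
\[
\|\nabla u_i-\nabla u_i(\eta_0)\|\le2\sqrt k\,t_nD_i,\qquad|u_i|\le t_n\sqrt{D_i}+t_n^2D_i.
\]
The first assertion follows because $t_n^2\max_iD_i=o_p(1)$. In particular, w.p.a.1 all $|u_i|\le1$ on $\B$, and then $|e^{u_i}-1|\le2|u_i|\le4t_nD_i$.

Now $\nabla^2F=n^{-1}\sum_ie^{u_i}H_i$ with $H_i=\nabla u_i\nabla u_i^\T+\nabla^2u_i$. The bounds above give $\|H_i(\eta_0)\|_F\le3kD_i$ and $\|H_i-H_i(\eta_0)\|\le10kt_nD_i^2$. Therefore
\[
\|e^{u_i}H_i-H_i(\eta_0)\|\le(10e+12)kt_nD_i^2\quad\text{on }\B.
\]
The matrices $H_i(\eta_0)$ are independent with mean $Q$, so $E\|n^{-1}\sum_iH_i(\eta_0)-Q\|_F^2=O(k^2/n)$. Together these show that $\sup_{\B}\|\nabla^2F-Q\|=O_p(kt_n)$, and $kt_n\le\sqrt n\,t_n^2\to0$.

Finally, $\|Q\|=O(1)$ and $E\|\nabla F(\eta_0)\|^2={\rm tr}(\Sigma)/n\le b_0k/n$, so $\sup_{\B}\|\nabla F\|=O_p(\rho_n)$. Also $\sup_{\B}|F-1|=O_p(t_n)$. The second assertion now follows from Assumption \ref{A3}(ii) and
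\[
\nabla^2S=F^{-1}\nabla^2F-F^{-2}\nabla F\nabla F^\T-{\rm diag}(0,\nabla^2P).\qquad\square
\]

\medskip
\noindent{\bf Proof of Theorem \ref{th1}}. As $k^4=o(n)$, we can choose $M_n$ so that Lemma \ref{lem2} applies. The statements below hold w.p.a.1.

{\it Step 1: the stationary point.} With $A=\Sigma^{-1}\Gamma$, direct multiplication shows that
\begin{equation}\label{inv}
Q^{-1}=\begin{pmatrix}\Sigma^{-1}-A\K A^\T&A\K\\ \K A^\T&-\K\end{pmatrix}.
\end{equation}
The eigenvalues of $\K$ lie in $[a_0/b_0,b_0/a_0]$, so $\|Q^{-1}\|\le C$. Consider the map $T(\eta)=\eta-Q^{-1}\nabla S(\eta)$. Its Lipschitz constant on $\B$ is at most $C\epsilon_n\le1/2$. Since $\nabla S(\eta_0)=(\bar\psi(\theta_{10}),-\nabla P(\theta_{10}))$, it moves $\eta_0$ by $O_p(\sqrt{k/n})$, which is less than $\rho_n/2$. Thus $T$ is a contraction of $\B$ into itself. By Banach's theorem $S$ has exactly one stationary point $\hat\eta=(\hat\lambda,\hat\theta_1)$ in $\B$, and
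\begin{equation}\label{lin}
\|\hat\eta-\eta_0\|\le2\|T(\eta_0)-\eta_0\|=O_p(\sqrt{k/n}),\qquad
\|\hat\eta-T(\eta_0)\|\le C\epsilon_n\|\hat\eta-\eta_0\|.
\end{equation}
In particular $\hat\eta$ is interior to $\B$. Because $S$ is convex in $\lambda$, we have $S(\hat\eta)=\bar\ell_p(\hat\theta_1)=\ell_p(\hat\theta_1,0)$.

{\it Step 2: maximality.} At $\hat\theta_1+v$ use the trial multiplier $\hat\lambda-Av$. The displacement $w=(-Av,v)$ satisfies $w^\T Qw=-v^\T\K^{-1}v$ and $\|w\|\le C\|v\|$. For small $v\neq0$, Taylor's formula gives
\[
S(\hat\eta+w)\le S(\hat\eta)-\tfrac12v^\T\K^{-1}v+\tfrac12\epsilon_n\|w\|^2<S(\hat\eta).
\]
By (\ref{basic}) and Lemma \ref{lem1} with $\mathcal{C}=\B$, for all small $(v,\theta_2)$,
\[
\ell_p(\hat\theta_1+v,\theta_2)\le S(\hat\eta+w)\le S(\hat\eta)=\ell_p(\hat\theta_1,0).
\]
The first inequality is strict if $\theta_2\ne0$, and the second if $v\ne0$. So $(\hat\theta_1,0)$ is a strict local maximizer.

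{\it Step 3: uniqueness.} Let $\theta_1^*$ be a local maximizer of $\bar\ell_p$ with $\|\theta_1^*-\theta_{10}\|=O_p(\sqrt{k/n})$. By Lemma \ref{lem2}, $S(\cdot,\theta_1^*)$ has gradient $o_p(\rho_n)$ at zero and Hessian at least $(a_0/2)I_k$ on $\{\|\lambda\|\le\rho_n/2\}$. It therefore has a minimizer $\lambda^*$ inside that ball. By the implicit function theorem and convexity, $\bar\ell_p$ is differentiable at $\theta_1^*$ with gradient $\nabla_{\theta_1}S(\lambda^*,\theta_1^*)$. This gradient vanishes, so $(\lambda^*,\theta_1^*)$ is a stationary point of $S$ in $\B$ and equals $\hat\eta$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{th2}(ii)}. Here $k^5=o(n)$, so Theorem \ref{th1} applies. By uniqueness we may decrease $M_n$ until $k^{3/2}t_n\to0$ without changing $\hat\theta_1$. Then $\epsilon_n=o_p(k^{-1/2})$, and (\ref{lin}) with Assumption \ref{A3}(ii) gives
\begin{equation}\label{exp}
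\sqrt n(\hat\eta-\eta_0)=-Q^{-1}\begin{pmatrix}\Sigma^{1/2}z\\0\end{pmatrix}+o_p(1),\qquad z=\sqrt n\,\Sigma^{-1/2}\bar\psi(\theta_{10}),
\end{equation}
where the remainder is $o_p(1)$ in norm. For any nonrandom $d\times k$ matrices $U_n$,
\begin{equation}\label{clt}
U_nU_n^\T\to V\quad\text{implies}\quad U_nz\tol\mathcal{N}(0,V).
\end{equation}
Indeed, $U_nz$ has covariance $U_nU_n^\T$ and is a sum of $n$ independent centered vectors whose fourth moments add up to $O(k^2/n)=o(1)$, so Lyapunov's theorem applies. By (\ref{inv}) and (\ref{exp}), $\sqrt nG_n\K^{-1/2}(\hat\theta_1-\theta_{10})=U_nz+o_p(1)$ with $U_n=-G_n\K^{1/2}\Gamma^\T\Sigma^{-1/2}$. Since $U_nU_n^\T=G_nG_n^\T$, the result follows. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{th2}(i)}. If $k^4=o(n)$, then existence, consistency and sparsity are contained in Theorem \ref{th1}. Otherwise Assumption \ref{A4} holds, and we choose $M_n$ so that $t_nn^{1/\delta}\to0$. Markov's inequality gives $\max_i\sup_{\Theta_1}\|\psi_i\|=O_p(\sqrt k\,n^{1/\delta})$. Hence $\max_i|u_i|=o_p(1)$ uniformly on $\mathcal{C}=\{\|\lambda\|\le\rho_n\}\times\Theta_1$. As $u^2/4\le e^u-1-u\le u^2$ for $|u|\le1/2$, w.p.a.1
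\begin{equation}\label{sand}
a_0\|\lambda\|^2/4\le F(\lambda,\theta_1)-1-\lambda^\T\bar\psi(\theta_1)\le b_0\|\lambda\|^2\quad\text{on }\mathcal{C}.
\end{equation}
Let $\mathcal{U}=\{\theta_1\in\Theta_1:\|\bar\psi(\theta_1)\|<a_0\rho_n/4\}$, a relatively open set. For $\theta_1\in\mathcal{U}$, the lower bound gives $F(\lambda,\theta_1)>1=F(0,\theta_1)$ when $\|\lambda\|=\rho_n$. So the convex function $F(\cdot,\theta_1)$ attains its minimum in $\{\|\lambda\|<\rho_n\}$, and the minimum is at least $1-\|\bar\psi(\theta_1)\|^2/a_0$. W.p.a.1 $\theta_{10}\in\mathcal{U}$, and thus $\bar\ell_p(\theta_{10})\ge-O_p(k/n)$.

The upper semicontinuous function $\bar\ell_p$ has a maximizer $\hat\theta_1$ on $\Theta_1$. Since $P\ge0$, we have $\inf_\lambda F(\lambda,\hat\theta_1)\ge\exp\{\bar\ell_p(\theta_{10})\}\ge1-O_p(k/n)$. In the upper bound of (\ref{sand}), take $\lambda$ of length $\sqrt{k/n}$ pointing opposite to $\bar\psi(\hat\theta_1)$. This gives $\|\bar\psi(\hat\theta_1)\|=O_p(\sqrt{k/n})$. So $\hat\theta_1\in\mathcal{U}$ w.p.a.1, and $\hat\theta_1$ is consistent by Assumption \ref{A4}(iv). For $\theta_1\in\mathcal{U}$ and small $\theta_2$, (\ref{basic}) and Lemma \ref{lem1} at the minimizing $\lambda$ yield
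\[
\ell_p(\theta_1,\theta_2)\le\bar\ell_p(\theta_1)\le\bar\ell_p(\hat\theta_1)=\ell_p(\hat\theta_1,0).
\]
Thus $(\hat\theta_1,0)$ is a local maximizer of $\ell_p$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{th3}}. Let the columns of $N$ be an orthonormal basis of the kernel of $B_n$. The Hessian of $(\lambda,\beta)\mapsto S(\lambda,\theta_{10}+N\beta)$ obeys Lemma \ref{lem2} with $\Gamma N$ in place of $\Gamma$, and $\Gamma N$ obeys Assumption \ref{A1}. Steps 1--3, with $\theta_2$ omitted, therefore give $\tilde\eta=(\tilde\lambda,\tilde\theta_1)\in\B$ with $S(\tilde\eta)=\bar\ell_p(\tilde\theta_1)$, and the analogue of (\ref{exp}) holds.

Let $R$ and $R_0$ be the orthogonal projections onto the ranges of $\Sigma^{-1/2}\Gamma$ and $\Sigma^{-1/2}\Gamma N$. By (\ref{inv}) and (\ref{exp}),
\[
\sqrt n\,\Sigma^{1/2}\hat\lambda=(R-I_k)z+o_p(1),\qquad\sqrt n\,\Sigma^{-1/2}\Gamma(\hat\theta_1-\theta_{10})=-Rz+o_p(1),
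\]
and the same holds for $\tilde\eta$ with $R_0$. Put $y=(R-R_0)z$. Since $R-R_0$ is a projection of rank $d$, (\ref{clt}) gives $\|y\|^2\tol\chi_d^2$. The vector $w=(w_1,w_2)=\sqrt n(\tilde\eta-\hat\eta)$ satisfies $\Sigma^{1/2}w_1=-y+o_p(1)$ and $\Sigma^{-1/2}\Gamma w_2=y+o_p(1)$, so $\|w\|=O_p(1)$. Expanding $S$ at the stationary point $\hat\eta$, we obtain
\[
2n\{S(\hat\eta)-S(\tilde\eta)\}=-w_1^\T\Sigma w_1-2w_1^\T\Gamma w_2+O_p(\epsilon_n)=\|y\|^2+o_p(1).\qquad\square
\]

\section*{References}
\begin{description}
\item Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. {\sl Annals of Mathematical Statistics} {\bf 29} 813--828.

\item Ando, T. and Sueishi, N. (2019). On the convergence rate of the SCAD-penalized empirical likelihood estimator. {\sl Econometrics} {\bf 7}(1) 15.

\item Chang, J., Chen, S. X. and Chen, X. (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. {\sl Journal of Econometrics} {\bf 185} 283--304.

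\item Chang, J., Tang, C. Y. and Wu, T. T. (2018). A new scope of penalized empirical likelihood with high-dimensional estimating equations. {\sl Annals of Statistics} {\bf 46} 3185--3216.

\item Donald, S. G., Imbens, G. W. and Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. {\sl Journal of Econometrics} {\bf 117} 55--93.

\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\sl Journal of the American Statistical Association} {\bf 96} 1348--1360.

\item Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. {\sl IEEE Transactions on Information Theory} {\bf 57} 5467--5484.

\item Imbens, G. W., Spady, R. H. and Johnson, P. (1998). Information theoretic approaches to inference in moment condition models. {\sl Econometrica} {\bf 66} 333--357.

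\item Kitamura, Y. and Stutzer, M. (1997). An information-theoretic alternative to generalized method of moments estimation. {\sl Econometrica} {\bf 65} 861--874.

\item Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

\item Leng, C. and Tang, C. Y. (2012). Penalized empirical likelihood and growing dimensional general estimating equations. {\sl Biometrika} {\bf 99} 703--716.

\item Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. {\sl Econometrica} {\bf 72} 219--255.

\item Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. {\sl Annals of Statistics} {\bf 22} 300--325.

\item Tang, N.-S., Yan, X.-D. and Zhao, P.-Y. (2016). Exponentially tilted likelihood inference on growing dimensional unconditional moment models. arXiv:1612.08246.

\item Yuan, K.-H. and Jennrich, R. I. (1998). Asymptotics of estimating equations under natural conditions. {\sl Journal of Multivariate Analysis} {\bf 65} 245--260.
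\end{description}

\end{document}
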